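# MINIMAX ESTIMATION OF AUTOCOVARIANCE MATRICES OF A HIGH DIMENSIONAL LINEAR PROCESS: THE JOINT EFFECT OF MEMORY AND TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose $n$ observations are taken from a $p$-dimensional linear process with bandable autocovariance matrices. The coefficients need only decay as $j^{-\beta}$ with $\beta>1/2$, so long memory is allowed. The coordinates of an innovation may be dependent, and only their marginal tails are restricted. We determine the minimax rate in operator norm, up to a power of $\log n$, and attain it at all lags simultaneously. The rate has four terms, one of which comes from the interaction of memory and tails. For tails $\exp(-x^\gamma)$, $\gamma\le1$, and $\log p\asymp n^c$, consistent estimation is possible exactly when $c<\min(1,\gamma\beta)$. With $q\ge4$ moments and $p\asymp n^c$, it is possible exactly when $c<q\beta-1$.

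**Key words and phrases.** High-dimensional data, linear process, long memory, heavy tails, autocovariance matrix, banding, median of means, minimax rate, operator norm.

**AMS 2020 Subject Classifications.** Primary 62H12, 62M10; Secondary 62C20, 60B20.

## 1 Introduction

Linear processes are a standard model for large panels of time series. When the series have a natural order, it is reasonable to assume that the autocovariance matrices are *bandable*: the entries of a row or column that lie more than $t$ places from the diagonal have absolute sum $O(t^{-\alpha})$.

For independent data, [Bickel and Levina, 2008] showed that the banded sample covariance matrix has operator norm error of order $(n^{-1}\log p)^{\alpha/(2\alpha+2)}$. The main theorem of [Bhattacharjee and Bose, 2014] gives this rate for a fixed lag of a linear process. It assumes rapidly decaying coefficients and an exponential moment for each coordinate of the innovations.

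Related work falls into two groups. The first concerns independent or short memory data. [Cai et al., 2010] found the minimax rate $n^{-\alpha/(2\alpha+1)}+(n^{-1}\log p)^{1/2}$ for independent sub-Gaussian vectors. [Ke et al., 2019] gave a robust version under a fourth moment bound on all linear combinations. [Huang et al., 2026] attain the rate adaptively under concentration conditions that hold for short memory processes with independent sub-Gaussian innovation coordinates. See also [Guo et al., 2016] for banded autoregressions, and [Han and Li, 2020] and [Xu et al., 2026] for autocovariances under geometrically decaying dependence.

The second group allows slow decay in time. [Chen et al., 2013] and [Shu and Nan, 2019] regularize the sample covariance matrix entry by entry. The latter paper covers long memory, and proves optimality in the cases where the rate for independent data is retained. [Zhai et al., 2026] treat simultaneous inference for Gaussian long memory processes.

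We ask what the best rate is when the coefficients decay at an arbitrary polynomial speed and the tails are restricted only coordinatewise. Our answer improves the theorem of Bhattacharjee and Bose in three ways.

* In their setting, the exponent $\alpha/(2\alpha+2)$ rises to $\alpha/(2\alpha+1)$, which is optimal, and the bound holds at all lags together.
* The coefficients need not be summable, and four moments suffice.
* There is a matching lower bound, up to a power of $\log n$, throughout this range.

The main new feature is an obstruction caused by memory and tails together. One large innovation that occurred *before* the sample began can imitate an increase of variance over the whole sample. No robust method can remove this effect, and it limits the dimension that can be handled.

Sections 2 and 3 describe the model and the parameter classes. Section 4 gives the estimator and the results, and Section 5 gives examples. All proofs are in Section 6.

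## 2 Infinite dimensional vector linear process

We observe $X_1,\dots,X_n\in\mathbb R^p$ from
$$X_t=\sum_{j=0}^\infty\psi_j\varepsilon_{t-j}. \tag{2.1}$$
The innovations $\varepsilon_t=(\varepsilon_{t,1},\dots,\varepsilon_{t,p})'$ are i.i.d. with mean $0$ and covariance matrix $\Sigma$. Their law and the $p\times p$ matrices $\psi_j$ may change with $n$. We assume throughout that $n\le p\le e^n$.

**Example 2.1.** A causal vector ARMA process has the form (2.1) with geometrically decaying coefficients.

**Example 2.2.** Fractional integration of order $d_0\in(0,1/2)$ turns such a process into one with coefficients $O(j^{d_0-1})$. In general these are not summable.

The objects to be estimated are
$$\Gamma_h=E(X_tX_{t-h}')=\sum_{j\ge0}\psi_{j+h}\Sigma\psi_j',\qquad h\ge0.$$

## 3 Classes: memory, tails and spatial decay

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $L^q$ norm of a random variable is $\|\cdot\|_q$. For a matrix $A$, let
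$$\|A\|_{(1,1)}=\max_j\sum_i|a_{ij}|,\qquad T(A,t)=\max_j\sum_{i:|i-j|>t}|a_{ij}|.$$
Fix $\alpha>0$, $\beta>1/2$ and $\kappa>0$. The class $\mathcal C$ consists of the processes (2.1) that meet three criteria.

**(i) Time lag criterion.** For all $j\ge0$,
$$\max(\|\psi_j\|_{(1,1)},\|\psi_j'\|_{(1,1)})\le\kappa(1+j)^{-\beta}.$$
The same bound then holds for $\|\psi_j\|$. No regularity in $j$ is assumed, so the spectral density may have peaks at unknown frequencies.

**(ii) Tail criterion.** We have $\|\Sigma\|\le\kappa$, and a specified one of the following conditions holds:

* $(\mathrm E_\gamma)$: $\max_iE\exp\{(|\varepsilon_{t,i}|/\kappa)^\gamma\}\le2$, where $0<\gamma\le1$;
* $(\mathrm P_q)$: $\max_i\|\varepsilon_{t,i}\|_q\le\kappa$, where $4\le q<\infty$.

**(iii) Spatial lag criterion.** For all $h\ge0$ and $t\ge1$,
$$\max\{T(\Gamma_h,t),T(\Gamma_h',t)\}\le\kappa t^{-\alpha}.$$

Constants $C,c>0$, and the meaning of "large $n$", depend only on $\alpha,\beta,\kappa$ and $\gamma$ or $q$, unless stated otherwise.

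## 4 Main results

Put $\ell=\log n$, $\delta=n^{-1}\log p$ and $\theta=\min(2\beta-1,1/2)$. Let
$$(\chi,\mathfrak m)=\begin{cases}\big(1,\ (\log p)^{1/\gamma}\big)&\text{under }(\mathrm E_\gamma),\\ \big(1-2/q,\ (np)^{1/q}\big)&\text{under }(\mathrm P_q).\end{cases}$$
Thus $\mathfrak m$ is the possible size of the largest of $np$ innovation coordinates. Define $\rho=\rho_1+\rho_2+\rho_3+\rho_4$, where
$$\rho_1=\delta^{\frac{\alpha}{2\alpha+1/\chi}},\qquad \rho_2=n^{-\frac{\alpha\theta}{\alpha+\theta}},\qquad \rho_3=\delta^\theta,\qquad \rho_4=\Big(\frac{\mathfrak m}{n^\beta}\Big)^{\frac{2\alpha}{\alpha+\chi}}. \tag{4.1}$$

We now construct the estimator $\tilde\Gamma_h$. Set
$$k=\lceil\rho^{-1/\alpha}\rceil,\quad \tau=\lceil3\log p\rceil,\quad L=\lceil\ell^2\rceil\tau,\quad w=\Big\lfloor\frac n{2L}\Big\rfloor,\quad N=Lw,\quad M=\Big\lfloor\frac N{2(k+L)}\Big\rfloor.$$
Let $R=\ell^{C_1}\sqrt{(k+L)\rho}$, with $C_1$ a sufficiently large constant. If $\rho>1$ or $h\ge M/2$, put $\tilde\Gamma_h=0$.

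Otherwise, relabel the last $N$ observation times as $1,\dots,N$, and cut them into $L$ consecutive *windows* of length $w$. A subscript $[b]$ restricts a vector, or the columns of a matrix, to window $b$. For $y\in\mathbb C^N$, let
$$\hat y(\omega)=\frac1N\sum_{t=1}^Ny_te^{-it\omega},\qquad \|y\|_{\mathbb A}=\sum_\omega|\hat y(\omega)|,$$
where $\omega$ runs over the $N$ Fourier frequencies.

Cut $\{1,\dots,p\}$ into consecutive intervals $I_1,I_2,\dots$ of length $k$, the last possibly shorter. Consider a *block* $J=I_i\cup I_{i+1}$, where the interval after the last is empty. Let $Y$ be the $2|J|\times N$ matrix with columns $Y_t=(X_{t,J}',X_{t-h,J}')'$. For a unit vector $u$, define
$$\hat V(u)=\min_{y\in\mathbb R^N:\ \|y\|_{\mathbb A}\le R}\ \operatorname*{median}_{1\le b\le L}\ \frac1w\big|(Y'u-y)_{[b]}\big|^2. \tag{4.2}$$
Let $\hat S$ be a symmetric matrix minimizing $\sup_{|u|=1}|u'\hat Su-\hat V(u)|$. Its upper right quarter estimates the $J\times J$ submatrix of $\Gamma_h$. Use it to fill the positions $I_i\times I_i$, $I_i\times I_{i+1}$ and $I_{i+1}\times I_i$ of $\tilde\Gamma_h$. Do this for every $i$, and set all remaining entries to zero.

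In (4.2), subtracting $y$ removes peaks in frequency, and the median removes bursts in time. Directionwise medians come from [Lugosi and Mendelson, 2019]; see [Mendelson and Zhivotovskiy, 2020] for their use with covariance matrices. Norms like $\|\cdot\|_{\mathbb A}$ are used in line spectral estimation [Bhaskar et al., 2013]. The reduction to diagonal blocks follows [Cai et al., 2010].

**Theorem 4.1.** *For all large $n$ and every process in $\mathcal C$, with probability at least $1-1/\log n$,*
$$\sup_{h\ge0}\|\tilde\Gamma_h-\Gamma_h\|\le C(\log n)^C\min(\rho,1).$$
*If criterion (iii) holds only at some lags, the bound holds with the supremum over those lags.*

**Theorem 4.2.** *Fix $h\ge0$. For all large $n$, with constants that may also depend on $h$,*
$$\inf_{\hat\Gamma}\ \sup_{\mathcal C}\ P\big(\|\hat\Gamma-\Gamma_h\|\ge c\min(\rho,1)\big)\ge\frac13,$$
*where the infimum is over all estimators.*

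The next statement follows at once from these theorems and (4.1).

**Corollary 4.3.** *Under $(\mathrm E_\gamma)$ with $\log p\asymp n^{c_0}$, $0<c_0\le 1$, an estimator that is uniformly consistent over $\mathcal C$ exists if and only if $c_0<\min(1,\gamma\beta)$. Under $(\mathrm P_q)$ with $p\asymp n^{c_0}$, $c_0\ge1$, one exists if and only if $c_0<q\beta-1$.*

**Remark 4.1.** The tail condition of [Bhattacharjee and Bose, 2014] is $(\mathrm E_1)$. The summability condition in their class $\mathcal G$, taken at lag zero, forces geometric decay of the coefficients. Their Lemma 6.4 gives criterion (iii) at the lag considered, when their spatial conditions are read for transposes too, as their proof requires. We may therefore take $\gamma=\beta=1$, and then $\rho\asymp\delta^{\alpha/(2\alpha+1)}$. The proof of Theorem 4.2 shows that this exponent is optimal even for i.i.d. observations with a well conditioned covariance matrix.

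**Remark 4.2.** We do not determine the power of $\log n$ in the minimax rate. The estimator uses the class parameters, and we do not claim that it can be computed in polynomial time.

## 5 Examples

**Example 5.1. All four terms are needed.** Take $\alpha=\gamma=1$ and $\log p\asymp n^{c_0}$. Then $\rho\asymp n^{-x}$, with $x$ as follows.

| $\beta$ | range of $c_0$ | $x$ | leading term |
|---|---|---|---|
| $0.7$ | $(0,1/7]$ | $2/7$ | $\rho_2$ |
| $0.7$ | $[1/7,0.55]$ | $(1-c_0)/3$ | $\rho_1$ |
| $0.7$ | $[0.55,0.7)$ | $0.7-c_0$ | $\rho_4$ |
| $0.6$ | $(0,1/6]$ | $1/6$ | $\rho_2$ |
| $0.6$ | $[1/6,0.5]$ | $(1-c_0)/5$ | $\rho_3$ |
| $0.6$ | $[0.5,0.6)$ | $0.6-c_0$ | $\rho_4$ |

**Example 5.2. Banding and tapering do not suffice.** Both keep the diagonal entries $n^{-1}\sum_tX_{t,i}^2$. Let $\psi_j=(1+j)^{-\beta}I$ with $\beta<1$, and let $\varepsilon_t\sim N(0,I)$. The $p$ sample means are independent normal variables with variance of order $n^{1-2\beta}$. Hence the largest diagonal entry is at least $cn^{1-2\beta}\log p$ with probability tending to one. For $\beta=0.6$ it diverges when $c_0>0.2$, whereas $\tilde\Gamma_0$ is consistent for all $c_0<0.6$.

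If instead all $X_{t,i}$ are independent Laplace variables, the largest diagonal entry is at least $\max_iX_{1,i}^2/n$, which is of order $(\log p)^2/n$. So under $(\mathrm E_1)$ alone, the banding theorem of Bhattacharjee and Bose also needs a restriction on the growth of $p$ beyond $\log p=o(n)$.

## 6 Proofs

We write $x\lessapprox y$ for $x\le C\ell^Cy$, with nonrandom constants. The letter $u$ denotes a unit vector, and $n$ is large. We begin with three known inequalities.

**Lemma 6.1.** *Let $Z=\sum_sZ_s$ be a finite or $L^2$-convergent sum of independent centred $d_1\times d_2$ random matrices.*

*(i) [Tropp, 2016] For real or complex matrices, with $v=\max(\|EZZ^*\|,\|EZ^*Z\|)$,*
$$E\|Z\|\le C\log(d_1+d_2)\Big\{\sqrt v+\big(E\max_s\|Z_s\|^2\big)^{1/2}\Big\}.$$

*(ii) (Talagrand's inequality; [Klein and Rio, 2005]) Let $\Phi$ be a norm on real matrices, with $\Phi(Z_s)\le K$ for all $s$. Suppose $\sum_sEf(Z_s)^2\le\sigma^2$ for every linear $f$ with $|f|\le\Phi$. Then, with probability at least $1-e^{-x}$,*
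$$\Phi(Z)\le C\{E\Phi(Z)+\sigma\sqrt x+Kx\}.$$

*(iii) ([Krahmer et al., 2014, Theorem 1.4], with Dudley's bound) Let $\mathcal Z=-\mathcal Z$ be a bounded set of nonrandom matrices, with covering numbers $\mathcal N(t)$ in operator norm. For a vector $\eta$ of independent random signs,*
$$E\sup_{H\in\mathcal Z}|H\eta|\le C\Big\{\sup_{H\in\mathcal Z}\|H\|_F+\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt\Big\}.$$

The next lemma is a form of the counting argument of [Lugosi and Mendelson, 2019].

**Lemma 6.2.** *Let $\xi_1,\dots,\xi_L$ be random elements such that those with odd index are independent, and so are those with even index. Let $\mathcal F$ be a separable family of sequences $f=(f_b)$ of centred variables $f_b=f_b(\xi_b)$. Suppose that $E|f_b|\le x$ for all $f$ and $b$, and that*
$$E\sup_f\Big|\sum_b\eta_bf_b\Big|\le Lx\quad\text{for every }\eta\in\{0,\pm1\}^L.$$
*Then, with probability at least $1-\ell^{-9\tau}$, every $f\in\mathcal F$ has fewer than $2\tau$ indices $b$ with $|f_b|>\ell^{12}x$.*

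*Proof.* Let $F=\sup_f\sum_{b\text{ odd}}\min\{1,|f_b|/(\ell^{12}x)\}$. Symmetrization and contraction give $EF\le5L\ell^{-12}$.

Deleting one index lowers $F$ by at most $1$, and these decrements sum to at most $F$. So $F$ is self-bounding, and $Ee^{tF}\le\exp\{(e^t-1)EF\}$ by [Boucheron et al., 2013, Theorem 6.12]. Hence
$$P(F\ge\tau)\le(eEF/\tau)^\tau\le(C\ell^{-10})^\tau.$$
The even indices are treated in the same way. $\square$

For Lemmas 6.3–6.7, assume $\rho\le1$ and $M\ge1$, and fix a block $J$ and a lag $h<M/2$. Then $N\asymp n$, $M\asymp n/(k+L)$, $2M\le w$ and $1/w\lessapprox\delta$.

Let $\bar q=q$ under $(\mathrm P_q)$ and $\bar q=\ell$ under $(\mathrm E_\gamma)$. In both cases $\|\varepsilon_{t,i}\|_{\bar q}\lessapprox1$. Put
$$d=\frac{1-\theta}2,\quad\lambda=M^{2d},\quad\mu=\sqrt{w\rho},\quad\nu=n^{1/\bar q},\quad\mathfrak m_k=\mathfrak m\,k^{(\chi-1)/2}.$$
Since $k\le2\rho_i^{-1/\alpha}$ for each $i$, (4.1) gives
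$$M^{-\theta}\lessapprox\rho,\qquad(k+L)\lambda\lessapprox N\rho,\qquad k^{1/\chi}\lessapprox w\rho^2,\qquad k\mathfrak m_k^2N^{-2\beta}\le C\rho. \tag{6.1}$$
We also have
$$k\nu^2\lessapprox\mu^2,\qquad\nu L\lessapprox\mathfrak m_k. \tag{6.2}$$
Under $(\mathrm E_\gamma)$ this follows from $\nu=e$ and $\gamma\le1$. Under $(\mathrm P_q)$, the bound $\rho_4\le1$ forces $p\le n^{q\beta}$, so $L\lessapprox1$. Then $\nu^2\lessapprox w^{1-\chi}$, $k\lessapprox(w\rho^2)^\chi\le w^\chi\rho$, and $\mathfrak m_k=(np/k)^{1/q}\ge\nu$, which gives (6.2).

Write $Y_t=\sum_j\varphi_j\varepsilon_{t-j}$. The operator norm and the absolute row sums of $\varphi_j$ are at most $Cr_j$, where
$$r_j=(1+j)^{d-1}+(1+|j-h|)^{d-1}.$$
For $j\ge M$ they are also at most $Cj^{-\beta}$. The $i$-th largest of the $r_j$ is at most $Ci^{d-1}$.

For a set $\mathcal J$ of lags, let $Y^{\mathcal J}$ have columns $Y_t^{\mathcal J}=\sum_{j\in\mathcal J}\varphi_j\varepsilon_{t-j}$, $1\le t\le N$. We write $Y^{\mathcal J}=\sum_sZ_s$, where $Z_s$ is the contribution of $\varepsilon_s$. Put $s_1=\sum_{\mathcal J}r_j$ and $s_2=(\sum_{\mathcal J}r_j^2)^{1/2}$. Then $s_1^2\le C\lambda$ if $\mathcal J\subset[0,2M)$, and $s_2^2\le CM^{-\theta}$ if $\mathcal J\subset[M,\infty)$.

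For nonrandom $y$,
$$E(u'Y^{\mathcal J}y)^2\le Cs_1^2|y|^2,\qquad\|E(Y^{\mathcal J})'Y^{\mathcal J}\|\le Cks_1^2,\qquad\|\operatorname{Cov}(Y_t^{\mathcal J})\|\le Cs_2^2. \tag{6.3}$$
The first bound is the triangle inequality over lags, and the second follows by summing over rows. The third uses orthogonality of the innovations.

By Minkowski's inequality, $\|Z_s\|_F$ has $L^{\bar q}$ norm $\lessapprox\sqrt k\,v_s$, where $v_s^2=\sum_{1\le t\le N,\,t-s\in\mathcal J}r_{t-s}^2$. Since $v_s\le s_2$ and $\sum_sv_s^2=Ns_2^2$, summing $\bar q$-th powers gives
$$\big\|\max_s\|Z_s\|_F\big\|_{\bar q}\lessapprox\nu\sqrt k\,s_2. \tag{6.4}$$

We first study the lags below $2M$. Call $\mathcal Y\subset\mathbb R^N$ *admissible* if it is either the ball $\{y:\|y\|_{\mathbb A}\le2R\}$ or an ellipsoid $\{G'v:|v|\le1\}$, where $G$ is a nonrandom $2|J|\times N$ matrix with $\|G\|\lessapprox\sqrt{N\rho}$. The letter $D$ denotes a nonrandom diagonal $N\times N$ matrix with $\|D\|\le1$.

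**Lemma 6.3.** *Let $A=Y^{\mathcal J}$ with $\mathcal J\subset[0,2M)$. Then*

*(i) $E\|A\|\lessapprox\sqrt N s_2+\sqrt k\,s_1$;*

*(ii) $E\sup\{|ADy|:y\in\mathcal Y,\ |Dy|\le\sqrt{N\rho}\}\lessapprox N\rho$ for every admissible $\mathcal Y$.*

*Proof.* Part (i) follows from Lemma 6.1(i) and (6.2)–(6.4).

For an ellipsoid, apply Lemma 6.1(i) to $ADG'=\sum_sZ_sDG'$. By (6.3) and $\|G\|_F^2\le4k\|G\|^2$, both variance terms are at most $Ck\lambda\|G\|^2$. Hence
$$E\|ADG'\|\lessapprox(\sqrt{k\lambda}+\nu\sqrt k)\|G\|\lessapprox N\rho.$$

For the ball, let $H(y)$ be the matrix with columns $Z_sy$. By symmetrization it suffices to bound $E\sup|H(Dy)\eta|$. We apply Lemma 6.1(iii) conditionally on the innovations.

First, $\|H(y)\|_F\le\|Z^\circ\||y|$, where $Z^\circ$ is obtained by stacking the $Z_s$ vertically. Lemma 6.1(i) gives
$$E\|Z^\circ\|\lessapprox\sqrt{k\lambda}+\nu\sqrt k\lessapprox\sqrt{N\rho}.$$
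Next, lag $j$ contributes to $H(y)$ the matrix $Y^{\{j\}}\operatorname{diag}(y)$, with its columns shifted. Thus
$$\|H(y)\|\le\Theta\max_t|y_t|,\qquad\Theta=\sum_{j\in\mathcal J}\|Y^{\{j\}}\|,$$
and $E\Theta\lessapprox\sqrt{N\lambda}$ by (i).

It remains to cover the unit ball of $\|\cdot\|_{\mathbb A}$ in the maximum norm. We use Maurey's argument, as in [Rudelson and Vershynin, 2008]. The ball lies in the convex hull of the $4N$ vectors $\pm\sqrt2(\cos t\omega)_t$ and $\pm\sqrt2(\sin t\omega)_t$. By Hoeffding's inequality, each of its points is within $x\le1$ of an average of $\lceil C\ell/x^2\rceil$ such vectors. So the logarithm of the covering number is at most $C\ell^2/x^2$. It is also at most $N\log(3/x)$, so the entropy integral is at most $C\ell^2$.

The expectation in (ii) is therefore $\lessapprox N\rho+\sqrt{N\lambda}\,R$, which is $\lessapprox N\rho$ by (6.1). $\square$

**Lemma 6.4.** *For $A$ as in Lemma 6.3,*
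$$E\|ADA'-E(ADA')\|\lessapprox N\rho,\qquad E\big||A_{[b]}'u|^2-E|A_{[b]}'u|^2\big|\lessapprox w\rho.$$

*Proof.* The second quantity corresponds to taking $D$ to be the projection on window $b$. We split $ADA'=\sum_{s,t}Z_sDZ_t'$ into two parts.

*Terms with $s=t$.* Choose $1\le\Lambda\lessapprox1$ such that $\|Z_s\|_F$ has $L^{\bar q}$ norm at most $\Lambda\sqrt k$. Put $x=\Lambda k^{1/2+1/(\bar q-2)}$. Since $E|Z_s'u|^2\le C$, splitting at $\|Z_s\|_F=x$ gives
$$E\|Z_s\|_F^2|Z_s'u|^2\le Cx^2+x^{4-\bar q}(\Lambda\sqrt k)^{\bar q}\lessapprox k^{\bar q/(\bar q-2)}\le Ck^{1/\chi}.$$
Also $(Z_sDZ_s')^2\preceq\|Z_s\|_F^2Z_sZ_s'$. By Lemma 6.1(i) and (6.4), the centred sum of these terms has expected norm
$$\lessapprox\sqrt{Nk^{1/\chi}}+k\nu^2\lessapprox N\rho.$$
For one window and one $u$ there are at most $2w$ independent terms. Their sum has standard deviation $\lessapprox\sqrt{wk^{1/\chi}}\lessapprox w\rho$.

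*Terms with $s\ne t$.* Let a tilde denote an independent copy. For any seminorm $\Phi$,
$$E\Phi\Big(\sum_{s\ne t}Z_sDZ_t'\Big)\le4E\Phi(AD\tilde A').$$
This is the usual decoupling inequality, obtained by splitting the indices at random into two sets and applying Jensen's inequality.

List $\mathcal J$ as $j_1,j_2,\dots$ in decreasing order of $r_j$, and put $\mathcal J_i=\{j_i,j_{i+1},\dots\}$. Then $r_{j_i}\le Ci^{d-1}$, $s_2(\mathcal J_i)\le Ci^{-\theta/2}$, and
$$AD\tilde A'=\sum_iY^{\{j_i\}}D(\tilde Y^{\mathcal J_i})'+\sum_iY^{\mathcal J_{i+1}}D(\tilde Y^{\{j_i\}})'.$$
The two sums are bounded in the same way, so consider the first.

Given $\tilde Y$, its $i$-th term is a sum over $t$ of the independent matrices $D_{tt}Y_t^{\{j_i\}}(\tilde Y_t^{\mathcal J_i})'$. The variance parameter is at most $Cki^{2d-2}\|\tilde Y^{\mathcal J_i}\|^2$. The Marcinkiewicz–Zygmund inequality shows that $|\tilde Y_t^{\mathcal J_i}|$ has $L^{\bar q}$ norm $\lessapprox\sqrt k\,i^{-\theta/2}$. By independence, the largest norm of a summand then has $L^{\bar q}$ norm $\lessapprox\nu k\,i^{d-1-\theta/2}$. Note that $\nu k\lessapprox\sqrt{kN}$.

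Lemmas 6.1(i) and 6.3(i) now bound the expected norm of the first sum, up to a power of $\ell$, by
$$\sum_{i\le2M}i^{d-1}\sqrt k\,\big(\sqrt N\,i^{-\theta/2}+\sqrt{k\lambda}\big)\lessapprox\sqrt{kN}\,M^{1/2-\theta}+k\lambda\lessapprox N\rho.$$
Here we used $d-1-\theta/2=-1/2-\theta\ge-1$ and $kM\le N$.

For one window and one $u$, (6.3) gives instead the bound
$$C\sqrt w\sum_{i\le2M}i^{-1/2-\theta}\lessapprox\sqrt w\,M^{1/2-\theta}\le wM^{-\theta}\lessapprox w\rho.\qquad\square$$

**Lemma 6.5.** *Let $A$ be as in Lemma 6.3 and let $\mathcal Y$ be admissible. Each of the following holds with probability at least $1-e^{-\tau}$.*

*(i) For every $u$, all but at most $2\tau$ windows satisfy $\big||A_{[b]}'u|^2-E|A_{[b]}'u|^2\big|\lessapprox\mu^2$.*

*(ii) For every $u$ and every $y\in\mathcal Y$, all but at most $2\tau$ windows satisfy $|u'A_{[b]}y_{[b]}|\lessapprox\mu(\mu+|y_{[b]}|)$.*

*Proof.* Since $2M\le w$, the matrices $A_{[b]}$ have the independence required in Lemma 6.2. Also $N\rho=L\mu^2$. So (i) follows from Lemmas 6.2 and 6.4.

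For (ii), note that $|y|\le n^2\mu$ on $\mathcal Y$. Consider the vectors $\sigma\in\mathbb R^L$ with exactly $2\tau$ nonzero entries, each of the form $2^{-i}$ with $0\le i\le C\ell$. There are at most $\binom L{2\tau}(C\ell)^{2\tau}\le(C\ell^3)^{2\tau}$ of them. For each $\sigma$, take the family
$$f_b=\sigma_bu'A_{[b]}y_{[b]},\qquad|u|=1,\quad y\in\mathcal Y,\quad\max_b\sigma_b|y_{[b]}|\le\mu.$$
By (6.3) and (6.1), $E|f_b|\le C\sqrt\lambda\,\mu\lessapprox\mu^2$. Together with Lemma 6.3(ii), this verifies the conditions of Lemma 6.2 with $x\lessapprox\mu^2$. Its conclusion holds for all $\sigma$ outside an event of probability $(C\ell^3)^{2\tau}\ell^{-9\tau}\le e^{-\tau}$.

Now take any $u$, any $y\in\mathcal Y$ and any $2\tau$ windows. On these windows choose $\sigma_b$ between one half of $\mu/(\mu+|y_{[b]}|)$ and that number itself. At least one of them has $|f_b|\le\ell^{12}x$. This proves (ii). $\square$

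The next lemma controls the largest innovations, by an event that does not depend on $h$. Put $a=\min(1,1/\beta)$. For each block $J$, define
$$W_s^2=\frac1k\sum_{j\ge0:\ |s+j|\le N}\min(j,N)^{2\beta-1}|(\psi_j\varepsilon_s)_J|^2.$$

**Lemma 6.6.** *There is an event $\mathcal E$ of probability at least $1-\ell^{-2}$ on which, for every block $J$ and every set $\mathcal H$ of at most $\tau$ times,*
$$kN^{-2\beta}\Big(\sum_{s\in\mathcal H}W_s^a\Big)^{2/a}\lessapprox\rho.$$

*Proof.* By Minkowski's inequality, $\|W_s\|_x\le Cv_s\max_i\|\varepsilon_{0,i}\|_x$ for $x\ge2$, where now
$$v_s^2=\sum_{j\ge0:\ |s+j|\le N}\min(j,N)^{2\beta-1}(1+j)^{-2\beta}.$$
With $v=C\sqrt\ell$, we have $v_s\le v$ and $\sum_sv_s^2\le CNv^2$.

Under $(\mathrm P_q)$ it follows that $\sum_J\sum_sEW_s^q\lessapprox np/k=\mathfrak m_k^q$. By Markov's inequality, $\max_{J,s}W_s\lessapprox\mathfrak m_k$ with the required probability. Since $\tau\lessapprox1$, the claim follows from (6.1).

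Under $(\mathrm E_\gamma)$ the moment bounds give $E\exp\{(W_s/(Cv_s))^\gamma\}\le2$ whenever $v_s>0$. Put $x_s=\frac12(W_s/(Cv))^\gamma$. Then $Ee^{2x_s}\le2$, and
$$P(x_s>2\ell)\le2\exp\{-4\ell(v/v_s)^\gamma\}\le Cn^{-2}(v_s/v)^4.$$
By the Cauchy–Schwarz inequality,
$$E\exp(x_s1\{x_s>2\ell\})\le1+Cn^{-1}(v_s/v)^2.$$
The $x_s$ are independent, and the product of these bounds is at most $C$. So with probability at least $1-Cp^{-2}$, every block has $\sum_sx_s1\{x_s>2\ell\}\le\tau$.

On this event $\sum_{\mathcal H}W_s^\gamma\lessapprox\tau$. Since $|\mathcal H|\le\tau$,
$$\Big(\sum_{\mathcal H}W_s^a\Big)^{1/a}\lessapprox\tau^{1/\gamma}+\tau^{1/a}\le C\mathfrak m+\tau^\beta.$$
Now use (6.1) and $k(\tau/N)^{2\beta}\le k/w\lessapprox\rho$. $\square$

The contribution of the long lags need not be small. The key step is that it becomes small after removing one part that is concentrated in frequency and another that is concentrated in time.

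We use two elementary facts. The norm $\|\cdot\|_{\mathbb A}$ is submultiplicative under pointwise products. Also, by the standard bound on the Dirichlet kernel, the vector $e_\xi=(e^{it\xi})_{t\le N}$ satisfies
$$\|e_\xi\|_{\mathbb A}\le C\ell\quad\text{for all real }\xi. \tag{6.5}$$

**Lemma 6.7.** *Let $B=Y^{\mathcal J}$ with $\mathcal J\subset[M,\infty)$. On $\mathcal E$, apart from an event of probability at most $2e^{-\tau}$, we can write $B=U+G+K$, where*
$$\sup_u\|U'u\|_{\mathbb A}\lessapprox\sqrt{(k+L)\rho},\qquad\|G\|\lessapprox\sqrt{N\rho},\qquad\#\{b:K_{[b]}\ne0\}\le4\tau. \tag{6.6}$$
*The constants do not depend on $C_1$.*

*Proof.* Define a norm on real matrices by
$$\Phi(B)=\inf_{B=U+G+K}\bigg\{\frac{\sup_u\|U'u\|_{\mathbb A}}{\sqrt{(k+L)\rho}}+\frac{\|G\|}{\sqrt{N\rho}}+\frac{\sum_b\|K_{[b]}\|_F}{L\mu}\bigg\}.$$

*Step 1: the expectation.* By stationarity, $EB'B=\int e_\xi e_\xi^*\,\zeta(d\xi)$ for a positive measure $\zeta$ of mass $E|B_t|^2\lessapprox k\rho$. Let $F$ be the unitary matrix with columns $e_\omega/\sqrt N$.

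Every complex vector $z$ satisfies $zz^*\preceq(\sum_i|z_i|)\operatorname{diag}(|z_i|)$. Apply this to $F^*e_\xi$, integrate, and use (6.5). We obtain nonrandom $\pi_\omega\ge0$ with
$$F^*(EB'B)F\preceq\operatorname{diag}(\pi_\omega),\qquad\sum_\omega\pi_\omega\lessapprox Nk\rho.$$
Put $B^\circ=BF\operatorname{diag}(\pi_\omega+N\rho)^{-1/2}$. Then $\|E(B^\circ)^*B^\circ\|\le1$, and $\|EB^\circ(B^\circ)^*\|\lessapprox1$ by (6.3). Lemma 6.1(i), (6.4) and (6.2) give $E\|B^\circ\|\lessapprox1$.

Let $\Omega=\{\omega:\pi_\omega>N\rho\}$. Let $U$ be the real part of $BF\operatorname{diag}(1_\Omega)F^*$, and let $G=B-U$. Then $\|G\|\le\sqrt{2N\rho}\,\|B^\circ\|$. By the Cauchy–Schwarz inequality,
$$\|U'u\|_{\mathbb A}\le\frac1{\sqrt N}\sum_{\omega\in\Omega}|(u'BF)_\omega|\le\Big(\frac2N\sum_\omega\pi_\omega\Big)^{1/2}\|B^\circ\|\lessapprox\sqrt{k\rho}\,\|B^\circ\|.$$
Hence $E\Phi(B)\lessapprox1$.

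*Step 2: the weak variance.* Let $B[z]$ be the matrix obtained by replacing the innovations by nonrandom vectors $z_s$ with $\sum_s|z_s|^2\le1$. The sequence $B[z]'u$ is the restriction to $1\le t\le N$ of the convolution of $(\varphi_j'u)_{j\in\mathcal J}$ with $(z_s)$. By Parseval's identity and the Cauchy–Schwarz inequality, it equals $\int_{-\pi}^\pi e_\xi g(\xi)\,d\xi$ for some $g$ with $\int|g|\le Cs_2\lessapprox\sqrt\rho$. So (6.5) gives $\Phi(B[z])\lessapprox L^{-1/2}$.

If $f$ is linear and $|f|\le\Phi$, then $f(Z_s)=c_s'\varepsilon_s$ for some nonrandom vectors $c_s$. Therefore
$$\sum_sEf(Z_s)^2\le\kappa\sum_s|c_s|^2=\kappa\sup_zf(B[z])^2\lessapprox1/L.$$

*Step 3: truncation.* Put $\xi_s=\sum_b\|(Z_s)_{[b]}\|_F$ and $v=\sqrt k\,(1+\sqrt w\,LN^{-\beta})$. At most two windows meet $[s,s+w)$. Call the windows contained in $[s+w,\infty)$ *late* for $s$. On the $i$-th late window all lags are at least $iw$. Hence
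$$\|\xi_s\|_{\bar q}\lessapprox\sqrt k\Big(1+\sqrt w\sum_{i\le L}(iw)^{-\beta}\Big)\lessapprox v.$$
For $s<-N$ we have the better bound $\|\xi_s\|_{\bar q}\lessapprox v(N/|s|)^\beta$. Moreover $\nu v\lessapprox\mu$, by (6.1) and (6.2). So there is $x\lessapprox\mu$ with
$$\sum_sE(\xi_s/x)^{\bar q}\le1.$$

Let $\mathcal H=\{s:\xi_s>x\}$. Then $E|\mathcal H|\le1$, and by independence $P(|\mathcal H|\ge\tau)\le(e/\tau)^\tau\le e^{-\tau}$.

Put $\bar Z_s=Z_s1\{s\notin\mathcal H\}$. Both $\Phi(\bar Z_s)$ and $\sum_sE\Phi(Z_s-\bar Z_s)$ are at most $x/(L\mu)\lessapprox1/L$. Also $\operatorname{Var}f(\bar Z_s)\le Ef(Z_s)^2$. Apply Lemma 6.1(ii) to the matrices $\bar Z_s-E\bar Z_s$, using Steps 1 and 2. With probability at least $1-e^{-\tau}$,
$$\Phi\Big(\sum_s\bar Z_s\Big)\lessapprox1.$$
Thus $\sum_s\bar Z_s=U+G^1+K^1$, where $U$ and $G^1$ obey (6.6) and $\sum_b\|K^1_{[b]}\|_F\lessapprox L\mu$.

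*Step 4: the large innovations.* Let $z_{s,i}$ be the Frobenius norm of $Z_s$ on its $i$-th late window. Since $h\le w/2$,
$$\sum_i(iw)^{2\beta-1}z_{s,i}^2\le CkW_s^2.$$
The number $a_0=(2\beta-1)a/(2-a)$ is at most $1$, so $\sum_{i\le L}(iw)^{-a_0}\lessapprox LN^{-a_0}$. Hölder's inequality gives
$$\sum_iz_{s,i}^a\lessapprox(kW_s^2)^{a/2}(LN^{-a_0})^{1-a/2}=L(wkN^{-2\beta})^{a/2}W_s^a.$$
Let $K^2$ be the sum, over $s\in\mathcal H$, of the restriction of $Z_s$ to its late windows. As $a\le1$, Lemma 6.6 yields $\sum_b\|K^2_{[b]}\|_F^a\lessapprox L\mu^a$.

Since $L/\tau\lessapprox1$, each of $K^1$ and $K^2$ has Frobenius norm $\lessapprox\mu$ on all but $\tau$ windows. The rest of $\sum_{\mathcal H}Z_s$ is supported on at most $2\tau$ windows. Let $K$ be the restriction of $B-U-G^1$ to these at most $4\tau$ exceptional windows. Its restriction to the other windows has Frobenius norm $\lessapprox\sqrt L\,\mu=\sqrt{N\rho}$. Adding that part to $G^1$ gives $G$. $\square$

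### 6.1 Proof of Theorem 4.1

Criteria (i) and (ii) give $\|\Gamma_h\|\le C(1+h)^{-\theta}$. This settles the case $\rho>1$. It also settles the lags $h\ge M/2$, including the case $M=0$, because
$$(1+M)^{-\theta}\le C\{(k+L)/n\}^\theta\lessapprox\rho.$$

Now fix $J$ and $h<M/2$, and let $S=EY_tY_t'$. We show that on $\mathcal E$, apart from an event of probability $C\ell e^{-\tau}$,
$$\sup_u|\hat V(u)-u'Su|\lessapprox\rho. \tag{6.7}$$

*Splitting the lags.* Put $A^1=Y^{[0,M)}$, $A^2=Y^{[M,2M)}$ and $A=A^1+A^2$. Let $m$ run through $M,2M,4M,\dots$, up to the first value $m_*\ge N$. Put $B^m=Y^{[2m,4m)}$ for $m<m_*$, and $B^{m_*}=Y^{[2m_*,\infty)}$. Then $Y=A+\sum_mB^m$.

For $m<m_*$, cut the time axis into the intervals $(im,(i+1)m]$. On interval $i$, the columns of $A^1$ use innovations from intervals $i-1$ and $i$. Those of $B^m$ use intervals $i-4$, $i-3$ and $i-2$. Let $\Pi$ be the diagonal projection on the times whose interval index lies in a given residue class modulo $5$. Then $A^1\Pi$ and $B^m\Pi$ are independent. For $m=m_*$ the same holds with $\Pi=I$.

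The indicator of such a residue class has period $5m$, and its Fourier coefficients have absolute sum at most $C\ell$. By (6.5), the diagonal of $\Pi$ has $\mathbb A$-norm at most $C\ell^2$. Right multiplication by $\Pi$ therefore preserves (6.6), up to a power of $\ell$.

We have written $Y-A$ as a sum of at most $C\ell$ pieces $B^m\Pi$, which we index by $i$. By Lemma 6.7, on $\mathcal E$ and outside an event of probability $C\ell e^{-\tau}$, every piece has a decomposition $U_i+G_i+K_i$ that satisfies (6.6) and $G_i=G_i\Pi$.

Whether such a decomposition exists depends only on the piece. We choose it measurably as a function of the piece alone, and set $G_i=0$ if none exists. Then $G_i$ is independent of $A^1\Pi$.

*Selecting good windows.* Apply Lemma 6.5(i) to $A$ and to $A^2$. Apply Lemma 6.5(ii) to $A$ and the ball. Finally, for each $i$, apply Lemma 6.5(ii) to $A^1$ and the ellipsoid of $G_i$. The last application is valid conditionally on $G_i$, because its conclusion involves $A^1$ only through $A^1\Pi$. These statements all hold outside a further event of probability $C\ell e^{-\tau}$.

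Fix $u$ and put $y^*=\sum_iU_i'u$. If $C_1$ is large enough, then $\|y^*\|_{\mathbb A}\le R$. For any $y$ with $\|y\|_{\mathbb A}\le R$, put
$$x=A'u,\qquad g=\sum_iG_i'u,\qquad z=y^*-y.$$
Note that $\|z\|_{\mathbb A}\le2R$. Since $|G_i'u|^2\lessapprox L\mu^2$, we have $|(G_i'u)_{[b]}|\lessapprox\mu$ on all but $\tau$ windows.

Discard these exceptional windows, the supports of the $K_i$, and the exceptional windows from Lemma 6.5. At most $C\ell\tau<L/2$ windows are lost. On each remaining window we have $(Y'u-y)_{[b]}=(x+g+z)_{[b]}$. Omitting the subscript $[b]$, we also have
$$\big||x|^2-w\,u'Su\big|\lessapprox\mu^2,\qquad|g|\lessapprox\mu,\qquad|x'g|\lessapprox\mu^2,\qquad|x'z|\lessapprox\mu(\mu+|z|).$$
The first bound uses $\|S-\operatorname{Cov}(A_t)\|\le CM^{-\theta}$. In the third, the contribution of $A^1$ is bounded by Lemma 6.5(ii). That of $A^2$ is bounded by the Cauchy–Schwarz inequality, since Lemma 6.5(i) and (6.3) give $|(A^2_{[b]})'u|\lessapprox\mu$.

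*Bounding the median.* On each remaining window,
$$|x+g+z|^2\ge|x|^2-2|x'g|-|g|^2+\big(\tfrac12|z|^2-2|x'z|\big)\ge w\,u'Su-C\ell^C\mu^2.$$
So the median in (4.2) is at least $u'Su-C\ell^C\rho$ for every feasible $y$. For $y=y^*$ we have $z=0$, and the median is at most $u'Su+C\ell^C\rho$. This proves (6.7).

*Assembling the blocks.* By (6.7) and the definition of $\hat S$, we have $\|\hat S-S\|\lessapprox\rho$. There are at most $np\le p^2$ pairs $(J,h)$. The bound thus holds for all of them with probability at least $1-\ell^{-2}-C\ell/p\ge1-1/\ell$.

The filled positions of $\tilde\Gamma_h$ form three block diagonals. The error on them has norm at most $3\max_J\|\hat S-S\|$. Every other position is more than $k$ places from the diagonal. The error there has norm at most
$$\{T(\Gamma_h,k)T(\Gamma_h',k)\}^{1/2}\le\kappa k^{-\alpha}\le\kappa\rho.$$
This is the only use of criterion (iii), and the theorem follows. $\square$

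### 6.2 Proof of Theorem 4.2

It suffices to meet the criteria of Section 3 with some constant in place of $\kappa$. Multiplying the innovations and the coefficients by small constants then gives members of $\mathcal C$.

It also suffices to take $h=0$. Given a process $X$ of dimension $\lfloor p/2\rfloor$, interleave the coordinates of $X_t$ and $X_{t-h}$, adding a zero coordinate if needed. The new process meets the criteria with a constant depending on $h$. Its lag $h$ autocovariance contains $\Gamma_0$ as a submatrix, and $n$ of its observations are determined by $n+h$ observations of $X$. The constructions below are unaffected when $n$ and $p$ change by bounded factors.

We use Fano's lemma in the following form [Tsybakov, 2009, Theorem 2.5]. Suppose the parameters of $P_0,\dots,P_Q$ are $2s$-separated, $Q$ is large, and $\mathrm{KL}(P_i,P_0)\le(\log Q)/16$ for all $i$. Then every estimator errs by at least $s$ with probability at least $1/2$ under some $P_i$.

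We treat the four terms of $\rho$ separately. Below, $\mathbf 1$ is the vector of $k$ ones and $c$ is a small constant.

**The term $\rho_1$.** Let $k=\lceil\rho_1^{-1/\alpha}\rceil$, so that $k\le2n^{1/(2\alpha+1/\chi)}$. Form $Q=\lfloor p/k\rfloor$ groups of $k$ consecutive coordinates. Then $\log Q\asymp\log p$. Put $\pi=k^{-1/\chi}/4$ and $b^2=k^{1/\chi-1}$, so that $k\pi b^2=1/4$.

Let $X_t=\varepsilon_t$. Under $P_0$ the groups are independent copies of $g+b\xi\mathbf 1$, and leftover coordinates are independent standard normal. Here $g\sim N(0,I-\pi b^2\mathbf{11}')$, and $\xi$ is an independent symmetric variable in $\{0,\pm1\}$ with $P(\xi\ne0)=\pi$. Under $P_i$, change this probability to $\pi(1+c\rho_1)$ in group $i$, leaving $g$ unchanged.

The tail criterion holds because $b=1$ under $(\mathrm E_\gamma)$, while $\pi b^q=1/4$ under $(\mathrm P_q)$. Under $P_0$ we have $\Gamma_0=I$. Under $P_i$, the matrix $c\rho_1\mathbf{11}'/(4k)$ is added in group $i$. Its norm is of order $\rho_1\asymp k^{-\alpha}$, so criterion (iii) holds.

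Revealing the variables $\xi$ can only increase the divergence. Therefore
$$\mathrm{KL}(P_i,P_0)\le2n\pi c^2\rho_1^2\le c^2\log p.$$
Fano's lemma gives a lower bound of order $\rho_1$.

**The terms $\rho_2$ and $\rho_3$.** If $\beta>3/4$, both are at most $\rho_1$. So assume $\theta=2\beta-1$. Let $\varepsilon_t\sim N(0,I)$ and $m\le n$. Let $v$ have $k$ consecutive entries equal to $\pm k^{-1/2}$, and zeros elsewhere. Define $P_v$ by
$$\varepsilon_t^v=\varepsilon_t+\frac cm\,vv'\sum_{j=0}^{m-1}\varepsilon_{t-j},\qquad X_t=m^{-\beta}\sum_{j=0}^{m-1}\varepsilon^v_{t-j},$$
and define $P_0$ by taking $v=0$.

The coefficients are $\psi_j=m^{-\beta}(1\{j<m\}I+cg_jvv')$. Here $0\le g_j\le1$, $g_j=(j+1)/m$ for $j<m$, and $g_j=0$ for $j\ge2m$. So criterion (i) holds. Moreover, $\Gamma_h$ differs from its value under $P_0$, which is a multiple of $I$, by $\Delta_hvv'$. The numbers $\Delta_h$ do not depend on $v$, and
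$$0\le\Delta_h\le Cm^{-\theta},\qquad\Delta_0\ge cm^{-\theta}.$$
Criterion (iii) thus holds whenever $m^{-\theta}\le Ck^{-\alpha}$.

The sample is a function of $2n$ consecutive values of $\varepsilon^v_t$, and only their component along $v$ has a changed law. That component has normalized spectral density $|1+c\phi(\omega)|^2$, where $\phi(\omega)=m^{-1}\sum_{j<m}e^{ij\omega}$. Its covariance matrix is therefore $I+H$, with $\|H\|\le3c$ and, by Parseval's identity, $\|H\|_F^2\le18c^2n/m$. Hence
$$\mathrm{KL}(P_v,P_0)\le9c^2n/m.$$

For $\rho_2$, take $k=\lceil n^{\theta/(\alpha+\theta)}\rceil$ and $m=\lceil n/k\rceil$. A random choice of signs gives $Q$ vectors $v$ on a common support, with $\log Q\asymp k$ and pairwise inner products at most $1/2$ in absolute value. For $\rho_3$, take $k=1$, $m=\lceil1/\delta\rceil$ and the $p$ coordinate vectors.

In both cases Fano's lemma gives a lower bound of order $m^{-\theta}$. This is of order $\rho_2$ and $\rho_3$ respectively.

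**The term $\rho_4$.** Put $\bar\rho=\min(\rho_4,1)$. We may assume $\bar\rho\ge\rho_1$. Let $k=\lceil\bar\rho^{-1/\alpha}\rceil$, and again form $Q=\lfloor p/k\rfloor$ groups, setting leftover coordinates to zero. As before, $k\le2n^\chi$ and $\log Q\asymp\log p$. Put
$$\pi=\frac8{nQ},\qquad b=cn^\beta\sqrt{\bar\rho/k},\qquad\Delta=kb^2(2n)^{-2\beta}\asymp\bar\rho.$$
The definition of $\rho_4$ gives $b\le c\,\mathfrak m\,k^{(\chi-1)/2}$. We use independent groups of two kinds.

A *quiet* group has innovations $b\xi_t\mathbf 1$. The $\xi_t\in\{0,\pm1\}$ are i.i.d. and symmetric, with $P(\xi_t\ne0)=\pi$. Its observations are
$$b(2n)^{-\beta}\sum_{j=0}^{2n-1}\zeta_j\xi_{t-j}\,\mathbf 1,$$
where the signs $\zeta_j$ are parameters of the process. An *active* group has i.i.d. observations $b(2n)^{-\beta}\eta_t\mathbf 1$, where the $\eta_t$ are random signs.

Both kinds meet criterion (i), and an active group clearly meets criterion (ii). For a quiet group under $(\mathrm P_q)$, we have $\pi b^q\le C$ and $k\pi b^2\le Ck\pi^\chi\le C$. Under $(\mathrm E_\gamma)$ with $c$ small, we have $\pi\exp(b^\gamma)\le1$ and $k\pi b^2\le C(\log p)^{2/\gamma}/Q\le C$. So criterion (ii) holds in both cases.

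An active group has covariance matrix $\Delta\mathbf{11}'/k$. Every autocovariance matrix of a quiet group has absolute row and column sums at most $2n\pi\Delta=16\Delta/Q\le\Delta/2$. Since $\Delta\le Ck^{-\alpha}$, criterion (iii) holds.

Give all the signs $\zeta_j$, in all groups, independent uniform priors. Under the first hypothesis every group is quiet, so $\|\Gamma_0\|\le\Delta/2$. Under the second, one uniformly chosen group is active, so $\|\Gamma_0\|=\Delta$.

Let $P^\circ$ be the law of the sample from a quiet group, averaged over its signs. Let $P^\bullet$ be the law of the sample from an active group. The sample from a quiet group involves fewer than $3n$ of the $\xi_s$. With probability at least $n\pi(1-3n\pi)\ge4/Q$, exactly one of these is nonzero and it has $1-n\le s\le0$.

On that event the observations are $b(2n)^{-\beta}\xi_s\zeta_{t-s}\mathbf 1$, $1\le t\le n$, and their conditional law is exactly $P^\bullet$. It follows that
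$$dP^\bullet/dP^\circ\le Q/4.$$
The likelihood ratio of the two hypotheses is an average of $Q$ independent copies of $dP^\bullet/dP^\circ$. Its variance under the first hypothesis is therefore at most $1/4$, and the total variation distance is at most $1/4$.

Consequently every estimator errs by at least $\Delta/4$ with probability at least $3/8$, for some process in the support of one of the two priors. This gives a lower bound of order $\min(\rho_4,1)$. Taking the largest of the four bounds completes the proof. $\square$
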